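# Backtesting All Coordinators at Once in Capacitated Inventory Management

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies backtests of inventory systems in which a coordinator prices capacity shared by $N$ products over $T$ periods. We ask (1) whether the backtest error must grow with the number of coordinators and capacity paths that are tried, and (2) how it must grow with the horizon. Under a single-product robustness assumption, Eisenach et al. (2024) give an error bound of order $T^2\sqrt{\log(|\Theta||\Omega||\mathcal G|)/N}$ for finite sets of buying policies, coordinators and capacity paths. First, in their setting, we replace $T^2$ by $T$ for reward and inbound violation, and show that the resulting rates are optimal. Second, as our main result, we remove $\Omega$ and $\mathcal G$ from the bound for coordinators that read population totals. One guarantee covers all continuous robust coordinators, including networks of any size, and all capacity paths. Its leading term is the generalization error of a single-product supervised problem. Third, for finite-precision systems we give a guarantee that needs no robustness assumption. Finally, we show that the main result is false for discontinuous coordinators.

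## 1 Introduction

A retailer that stocks many products in one facility must share storage and inbound capacity among them. A common design lets each product follow a buying policy while a *coordinator* watches the facility and posts capacity prices. Before deployment, the system is *backtested* on historic data. The prices couple the products, so the backtest is not an average of independent terms.

Eisenach et al. (2024, Section 6) give a guarantee for such backtests. They assume that changing one product's data moves each period's order vector by at most $c_a$ in $\ell_1$. For finite sets $\Theta$, $\Omega$, $\mathcal G$ of buying policies, coordinators and capacity paths, they bound the per-product error in reward and in capacity violation by a constant times

$$
c_aT^2\sqrt{\frac{\log(2|\Theta||\Omega||\mathcal G|/\delta)}{N}}. \tag{1}
$$

This bound pays for every weight of a neural coordinator, and it says nothing about a capacity path outside $\mathcal G$. We improve it in three ways.

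First, we find the right dependence on the horizon in the same setting (Theorem 1). For reward, $T^2$ becomes $\sum_{t\le T}\gamma^t$, which is at most $T$ and stays bounded when the discount factor $\gamma$ is below one. For inbound violation it becomes $T$. For storage violation $T^2$ is unavoidable. We also supply a term that is missing from (1).

Second, we show that the choice of coordinator and capacity path costs nothing further once the buying policies and the admissible prices are fixed. Suppose that the coordinator reads $d$ totals over products during the horizon, as the neural coordinator of Eisenach et al. does. Under the regularity conditions of Assumption 1, Theorem 2 replaces the square root in (1) by a constant times

$$
\Delta_N+\sqrt{\frac{\log(1/\delta)}{N}}+\frac{d\log(2d)}{N},
$$

simultaneously for **all** continuous robust coordinators and **all** capacity paths. Here $\Delta_N$ is the ordinary uniform deviation of a class of functions of one product under fixed prices. No parameter count or modulus of continuity of the coordinator appears, and $\Theta$ may be infinite. The proof edits a few products in two independent populations until the closed-loop totals on both are exactly equal.

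Finally, when readings and prices have finite precision, continuity and robustness can both be dropped (Theorem 3). Up to a lower-order term, true performance then lies between the best and worst backtests obtained by editing a small number of products.

## 2 Background and Related Work

#### Learning and Backtesting in Inventory Control

Madeka et al. (2022) and Sinclair et al. (2023) reduce decision problems with exogenous randomness to supervised learning. Xie et al. (2024) prove horizon-free generalization bounds for base-stock policies; see also Qin et al. (2026). Those bounds average over independent trajectories, whereas a capacitated backtest is one run of a coupled system. For the latter, the best earlier guarantee we know is (1).

#### Coordination Mechanisms

Wang et al. (2026) develop coordinators that read learned population summaries and evaluate them empirically. Munro et al. (2021) give asymptotic theory for units that interact through market-clearing prices. Here the pricing rule is arbitrary and may be chosen after seeing the data.

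#### Uniform Convergence and Adaptivity

Maurer and Pontil (2019) treat a fixed nonlinear statistic, uniformly over a class of inner functions. We need uniformity over the outer statistic as well, and that statistic includes feedback. A coordinator also resembles an analyst in adaptive data analysis. Zrnic and Hardt (2019) study analysts with contracting dynamics, and Theorem 3 adapts the description-length argument of Dwork et al. (2015). Proposition 3 adapts the bisection idea of Krieg et al. (2024), who recover a vector from logarithmically many adaptive continuous measurements.

#### Convexification

Section 4 combines Maurey's sampling argument (Pisier, 1981), the shifted grids of Kolmogorov (1957), the Lovász local lemma and Brouwer's theorem. Pairing approximate convexity of sums with a fixed point goes back to Starr (1969). Our problem requires exact equality after a number of edits that does not depend on the feedback map.

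#### Mathematical notation

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $\operatorname{ham}$ for Hamming distance. The letters $C,C_0$ denote absolute constants. A function $F$ has *differences bounded by $B$* if changing one argument changes its value by at most $B$. For $N$ independent arguments, McDiarmid's (1989) inequality states that

$$\mathbb P(F-\mathbb EF\ge s)\le \exp\bigl(-2s^2/(NB^2)\bigr).$$

## 3 Decision Process, Capacity Constraints and Coordination Mechanisms

### 3.1 Capacity Constrained Process

We use the model of Eisenach et al. (2024).

#### External Processes

Product $i\in[N]$ has a *record* $x^i$, which ranges over a Borel subset $\mathcal X^i$ of a Euclidean space. The record contains static features, including the initial stock $I^i_0$, a storage weight $w^i$ and an inbound weight $u^i$. For each $t\in[T]$ it also contains a demand $D^i_t$, selling price $p^i_t$, unit cost $c^i_t$ and lead time $v^i_t$.

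We call $X=(x^1,\dots,x^N)$ a *population*. Records are independent, but need not be identically distributed, and dependence over time is unrestricted. The history $H_t$ consists of the static features and all data from periods before $t$.

#### Control, Inventory and Reward

A capacity path is a vector $G=(K^1_t,K^2_t)_{t\le T}\in\mathbb R_{\ge0}^{2T}$. A buying policy $\theta$ and a coordinator $\omega$ determine the order vector $\mathbf a_t=(a^i_t)_i$ as a measurable function of $(H_t,G)$. Unmet demand is lost. Arrivals, sales, stock and reward are

$$
J^i_t=\sum_{1\le k<t}a^i_k\mathbf 1\{v^i_k=t-k\},\qquad S^i_t=\min(D^i_t,\,I^i_{t-1}+J^i_t),
$$

$$
I^i_t=I^i_{t-1}+J^i_t-S^i_t,\qquad R^i_t=p^i_tS^i_t-c^i_ta^i_t .
$$

In every run, the quantities $p,c,w,u,a,I$ are nonnegative and at most $p_{\max},c_{\max},w_{\max},u_{\max},a_{\max},I_{\max}$. Rewards lie in $[R^{\min},R^{\max}]$. The discount factor is $\gamma\in(0,1]$, and $\Gamma=\sum_{t=1}^T\gamma^t$.

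#### Backtest Error

Let $\tilde I_t=\sum_iw^iI^i_t$ and $\tilde J_t=\sum_iu^iJ^i_t$. A backtest reports total reward, storage violation and inbound violation:

$$
F_0=\sum_{i,t}\gamma^tR^i_t,\qquad F_1=\sum_t(\tilde I_t-K^1_t)_+,\qquad F_2=\sum_t(\tilde J_t-K^2_t)_+ .
$$

These are $N\hat V_T$, $\hat C^1_T$ and $\hat C^2_T$ in the notation of Eisenach et al. The per-product errors are

$$
\operatorname{Err}_j(\theta,\omega,G)=\frac1N\,\bigl|F_j(X)-\mathbb EF_j\bigr|,\qquad j=0,1,2,
$$

where the expectation is over a fresh population, with $(\theta,\omega,G)$ held fixed.

### 3.2 Aggregate Coordinators

At the start of period $t$ the coordinator receives a vector $Z_t$ of *readings*. It then posts

$$\lambda_t=\phi_{\omega,t}(Z_1,\dots,Z_t,G)\in\Lambda_t,$$

where $\Lambda_t$ is a subset of a Euclidean space. The vector $\lambda_t$ may include forecasts of later prices. Put $\Lambda=\prod_t\Lambda_t$. The buying policy depends on $\omega$ and $G$ only through the posted prices. A coordinator is *continuous* if, for each $G$, every $\phi_{\omega,t}(\cdot,G)$ is defined and continuous on the whole Euclidean space of readings.

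**Assumption 1 (Aggregate coordination).** All records range over one compact set $\mathcal X$. Each product's order is a function, the same for all products, of its own history and the prices posted so far. Moreover:

1. The readings, including a final reading $Z_{T+1}$, are totals
$$Z_t=\sum_{i}\Phi_{\theta,t}(x^i,\lambda_1,\dots,\lambda_{t-1}).$$
The stacked map $\Phi_\theta:\mathcal X\times\Lambda\to\mathbb R^d$ is bounded and continuous. The coordinates of $Z=(Z_1,\dots,Z_{T+1})$ include $F_0$ and all the $\tilde I_t,\tilde J_t$.
2. Products can be *faded out*. That is, there is a continuous map $(r,x)\mapsto r\cdot x$ from $[0,1]\times\mathcal X$ to $\mathcal X$ such that $1\cdot x=x$ and $\Phi_\theta(0\cdot x,\lambda)$ does not depend on $x$.

Part 1 describes the architecture of Eisenach et al. (2024, Appendix B). One network buys for all products, which it distinguishes by their features. The coordinator's inputs are built from totals of orders, stock, demand, arrivals and similar quantities. Listing the outcomes among the readings does not restrict the coordinator, which may ignore them.

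Part 2 holds whenever $\mathcal X$ is convex. With integer lead times, one can let $r\cdot x$ scale all the other entries by $r$. It then suffices that $\mathcal X$ is closed under this scaling and that a product whose other entries are all zero contributes nothing to the totals. Theorems 1 and 3 do not use Assumption 1.

## 4 Population Matching

The results of this section are deterministic. Let $g:\mathcal X\times\mathbb R^d\to\mathbb R^d$ be continuous, with $|g|\le\beta$ and with $g(0\cdot x,Z)$ independent of $x$. In the application, $g(x,Z)$ is what product $x$ contributes to the totals when the coordinator acts on the readings $Z$.

For a pair $e=(x,x')\in\mathcal X^2$, define

$$
r\cdot e=(r\cdot x,\,r\cdot x'),\qquad \psi(e,Z)=g(x,Z)-g(x',Z),\qquad \mathcal K(Z)=\operatorname{conv}\{\psi(e,Z):e\in\mathcal X^2\}.
$$

The set $\mathcal K(Z)$ is compact, convex, symmetric and contained in $2\beta\mathbb B$. Since $\mathcal X$ is compact, it depends continuously on $Z$ in the Hausdorff metric.

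For $z=(Z,y)\in\mathbb R^{2d}$, let $\mu(z)$ be the point of $\mathcal K(Z)$ nearest to $y$. The map $\mu$ is continuous: if $z_n\to z$, every limit point of $\mu(z_n)$ is a point of $\mathcal K(Z)$ nearest to $y$, and that point is unique.

The first lemma approximates $m\mu(z)$ by a sum over $m$ actual pairs, continuously in $z$. The number of pairs needed does not depend on $g$.

**Lemma 1 (Continuous sampling).** *Let $m\ge m_0:=\lceil C_0d\log(2d)\rceil$, let $Y\subset\mathbb R^{2d}$ be compact, and let $\varepsilon>0$. There are maps $e_l=(x_l,x'_l):Y\to\mathcal X^2$, $l\in[m]$, such that $g(x_l(z),Z)$ and $g(x'_l(z),Z)$ are continuous functions of $z=(Z,y)$, and*

$$
\sum_{l=1}^m\psi(e_l(z),Z)-m\mu(z)\in\frac m2\,\mathcal K(Z)+\varepsilon\mathbb B\qquad\text{for all }z\in Y. \tag{2}
$$

*Proof.* **Grids.** Fix $\eta>0$ and partition $\mathbb R^{2d}$ into the *cubes* $\eta(k+[0,1)^{2d})$, $k\in\mathbb Z^{2d}$. For each $l\in[m]$, partition it also into half-open *$l$-cells* of side $m\eta$, by cutting every coordinate at the points of $\eta(l+m\mathbb Z)$. Each cube lies in exactly one $l$-cell. Only finitely many cubes and cells meet $Y$, and we discard the others. In each remaining cube or cell $Q$, choose a point $z_Q=(Z_Q,y_Q)\in Q\cap Y$.

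**Sampling.** For every $l$ and every $l$-cell $Q$, independently draw a finitely supported random pair $e_{l,Q}$ with

$$\mathbb E\,\psi(e_{l,Q},Z_Q)=\mu(z_Q).$$

This is possible because $\mu(z_Q)\in\mathcal K(Z_Q)$. For a cube $P$, let $e_{l,P}$ be the pair of the $l$-cell that contains $P$, and put $\Sigma_P=\sum_l\psi(e_{l,P},Z_P)$. Call $P$ *bad* if

$$\Sigma_P-\mathbb E\Sigma_P\notin\tfrac m4\mathcal K(Z_P).$$

The set $\mathcal K(Z_P)$ is the unit ball of a norm on its linear span. By volume comparison, the dual unit ball has a $\frac12$-net, in the dual norm, with at most $5^d$ elements. If $P$ is bad, some functional in this net exceeds $m/8$ at $\Sigma_P-\mathbb E\Sigma_P$. Each such functional maps the $m$ independent summands of $\Sigma_P$ into $[-1,1]$. Hoeffding's inequality gives

$$\mathbb P(P\text{ is bad})\le5^d\exp(-m/128).$$

At most $(2m)^{2d}$ cubes, counting $P$ itself, share a cell with $P$. The event that $P$ is bad is independent of the family of events for all remaining cubes.

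We now use the local lemma (Alon and Spencer, 2016, Corollary 5.1.2). It says that finitely many events can all be avoided if each has probability at most $q$, each is mutually independent of all but $\nu$ others, and $\mathrm e\,q(\nu+1)\le1$. Choose $C_0$ so large that every $m\ge m_0$ satisfies

$$
m\ge128\,\bigl(1+d\log5+2d\log(2m)\bigr).
$$

Then the local lemma applies **for every $\eta$**, and also $m\ge16d$. Fix an outcome with no bad cube.

**Fading.** For $z\in P\cap Y$, with coordinates $z_1,\dots,z_{2d}$, set

$$
r_l(z)=\min\Bigl\{1,\ \frac2\eta\min_{k\le2d}\operatorname{dist}\bigl(z_k,\eta(l+m\mathbb Z)\bigr)\Bigr\},\qquad e_l(z)=r_l(z)\cdot e_{l,P}.
$$

Inside an $l$-cell the pair $e_{l,P}$ is constant. On the boundary of an $l$-cell, $r_l$ vanishes and only finitely many cells meet. Since $g(0\cdot x,Z)$ does not depend on $x$, the required continuity holds at boundary points as well.

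Each coordinate $z_k$ is at distance less than $\eta/2$ from at most one point of $\eta\mathbb Z$. Hence $r_l(z)<1$ for at most $2d$ indices $l$.

**Error.** For $z\in P\cap Y$, the left side of (2) is the sum of four terms:

$$
\sum_l\bigl[\psi(e_l(z),Z)-\psi(e_{l,P},Z)\bigr],\qquad
\sum_l\psi(e_{l,P},Z)-\Sigma_P,\qquad
\Sigma_P-\mathbb E\Sigma_P,\qquad
\mathbb E\Sigma_P-m\mu(z).
$$

The first lies in $4d\,\mathcal K(Z)\subset\frac m4\mathcal K(Z)$. The third lies in $\frac m4\mathcal K(Z_P)$. Cells have diameter at most $m\eta\sqrt{2d}$, and $g$ and $\mu$ are uniformly continuous on the relevant compact sets. So, as $\eta\to0$, the second and fourth terms tend to zero, as does the Hausdorff distance between $\mathcal K(Z_P)$ and $\mathcal K(Z)$. This convergence is uniform in $z$ and in the sampled pairs. A small enough $\eta$ gives (2). $\square$

Editing products changes the readings. The coordinator then changes its prices, and this changes the discrepancy that the edits were meant to cancel. A fixed point resolves the circularity.

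**Lemma 2 (Matching).** *Let $m_0\le m\le N$, and let $X,X'\in\mathcal X^N$ satisfy*

$$
W(Z):=\sum_{i>m}\bigl[g(x^i,Z)-g(x'^i,Z)\bigr]\in\frac m2\,\mathcal K(Z)\qquad\text{for all }Z\in\mathbb R^d. \tag{3}
$$

*Then the first $m$ records of $X$ and of $X'$ can be replaced so that the resulting populations $\bar X,\bar X'$ satisfy, for some $Z$,*

$$
\sum_{i=1}^Ng(\bar x^i,Z)=Z=\sum_{i=1}^Ng(\bar x'^i,Z). \tag{4}
$$

*Proof.* Fix $\varepsilon>0$ and apply Lemma 1 on the compact convex set $Y=N\beta\mathbb B\times5\beta\mathbb B$. Write $\Sigma(z)=\sum_l\psi(e_l(z),Z)$, and consider the continuous map

$$
z=(Z,y)\longmapsto\Bigl(\ \sum_{l\le m}g(x_l(z),Z)+\sum_{i>m}g(x^i,Z),\quad \mu(z)-\frac{W(Z)+\Sigma(z)}m\ \Bigr).
$$

Its first component has norm at most $N\beta$. Its second has norm at most $2\beta+\beta+2\beta$. It therefore maps $Y$ into $Y$, and Brouwer's theorem gives a fixed point $z=(Z,y)$.

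Use $x_l(z)$ and $x'_l(z)$ as the replacement records. The first component of the fixed-point equation is the left equality in (4). The second, together with (2) and (3), gives

$$
my=-W(Z)-\bigl(\Sigma(z)-m\mu(z)\bigr)\in m\mathcal K(Z)+\varepsilon\mathbb B .
$$

So $y$ is within $\varepsilon/m$ of $\mathcal K(Z)$, that is, $|y-\mu(z)|\le\varepsilon/m$. Using the second component again,

$$
\Bigl|\sum_ig(\bar x^i,Z)-\sum_ig(\bar x'^i,Z)\Bigr|=|W(Z)+\Sigma(z)|=m\,|y-\mu(z)|\le\varepsilon .
$$

Let $\varepsilon\to0$. The replacement records and $Z$ lie in the compact set $\mathcal X^{2m}\times N\beta\mathbb B$, and any limit point satisfies (4). $\square$

## 5 Learnability Results

### 5.1 Finite Classes

The following assumption is due to Eisenach et al. (2024).

**Assumption 2 (Single-product robustness).** For every population and every $t$, replacing one record $x^i$ by any element of $\mathcal X^i$ changes $\mathbf a_t$ by at most $c_a$ in $\ell_1$ norm.

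We call a triple $(\theta,\omega,G)$ with this property *$c_a$-robust*. A replaced record affects the outcomes directly, and also through the orders of the other products. The constants $A_j$ below bound the direct effect, and the $B_j$ bound the total effect:

$$
\begin{aligned}
A_0&=\Gamma\,(R^{\max}-R^{\min}), & B_0&=A_0+c_a(p_{\max}+c_{\max})\,\Gamma,\\
A_1&=T\,w_{\max}I_{\max}, & B_1&=A_1+c_aw_{\max}\,T(T-1)/2,\\
A_2&=T\,u_{\max}a_{\max}, & B_2&=A_2+c_au_{\max}\,T .
\end{aligned}
$$

**Theorem 1.** *For a $c_a$-robust triple, $F_j$ has differences bounded by $B_j$. Consequently, let $\Theta,\Omega,\mathcal G$ be finite and let all their triples be $c_a$-robust. Then for each $j$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\max_{\theta,\omega,G}\operatorname{Err}_j(\theta,\omega,G)\le B_j\sqrt{\frac{\log(2|\Theta||\Omega||\mathcal G|/\delta)}{2N}} .
$$

*Proof.* Replace record $i$, and let $\partial$ denote the resulting change in a quantity. Since $(\cdot)_+$ is 1-Lipschitz, we may bound the contributions of the products separately. Product $i$ contributes at most $A_j$.

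Any other product keeps its demands, lead times and initial stock. The maps $y\mapsto\min(D,y)$ and $y\mapsto(y-D)_+$ are nondecreasing and add up to $y$. Hence

$$|\partial S_t|+|\partial I_t|=|\partial I_{t-1}+\partial J_t|.$$

(This is an instance of the principle of Crandall and Tartar (1980) that monotone conservative maps are $\ell_1$-nonexpansive.) Each order arrives at most once, so summing over periods gives

$$
|\partial I_t|+\sum_{k\le t}|\partial S_k|\le\sum_{k\le t}|\partial J_k|\le\sum_{k<t}|\partial a_k| .
$$

Summed over the other products, the right side is at most $(t-1)c_a$. This gives $B_1$ and $B_2$.

It also shows that the total absolute change in their sales up to time $t$ is at most $tc_a$. Since $\gamma^t$ is nonincreasing, summation by parts bounds the discounted change in sales by $\Gamma c_a$. The discounted change in orders is also at most $\Gamma c_a$. This gives $B_0$. McDiarmid's inequality and a union bound complete the proof. $\square$

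**Remark 1.** Bound (1) has no counterpart of $A_j$, but one is needed. Take $T=1$, $N$ odd, unit initial stocks and selling prices, Bernoulli$(1/2)$ demands, and a policy that never orders. Then $c_a=0$, yet $\operatorname{Err}_0>0$ on every population.

### 5.2 All Continuous Coordinators and All Capacity Paths

Under Assumption 1, let $\mathcal F$ consist of the functions

$$
f(x)=\alpha_0+\langle\alpha,\Phi_\theta(x,\lambda)\rangle,\qquad \theta\in\Theta,\ \lambda\in\Lambda,\ \alpha_0\in\mathbb R,\ \alpha\in\mathbb R^d,
$$

that map $\mathcal X$ into $[0,1]$. Each is a statistic of one product run against a fixed price path. Define

$$
\Delta_N=\mathbb E\sup_{f\in\mathcal F}\Bigl|\frac1N\sum_{i=1}^N\bigl(f(x^i)-\mathbb Ef(x^i)\bigr)\Bigr| .
$$

This definition involves no coordinator and no capacity path. The class $\mathcal F\subset C(\mathcal X)$ is separable in the uniform norm, so suprema over it are measurable.

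**Theorem 2 (Main result).** *Let Assumption 1 hold, let $\Theta$ be any set, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for every $\theta\in\Theta$, every continuous coordinator $\omega$, every $G\in\mathbb R_{\ge0}^{2T}$, and every $c_a$ for which $(\theta,\omega,G)$ is $c_a$-robust:*

$$
\operatorname{Err}_j(\theta,\omega,G)\le B_j\left(16\,\Delta_N+\sqrt{\frac{8\log(1/\delta)}N}+\frac{C\,d\log(2d)}N\right),\qquad j=0,1,2 .
$$

*Proof.* For two populations, define

$$
\rho(X,X')=\max_{0\le k\le N}\ \sup_{f\in\mathcal F}\ \Bigl|\sum_{i>k}\bigl(f(x^i)-f(x'^i)\bigr)\Bigr| .
$$

We first prove that every triple in the statement satisfies

$$
|F_j(X)-F_j(X')|\le B_j\bigl(4\rho(X,X')+2m_0\bigr)\qquad\text{for all }X,X'\in\mathcal X^N. \tag{5}
$$

Write $\rho=\rho(X,X')$ and put $m=\max(m_0,\lceil2\rho\rceil)$, so that $m\le2\rho+m_0$. If $m>N$, then (5) follows from Theorem 1 by changing all $N$ records. So assume $m\le N$.

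Let $\phi_\omega(Z,G)\in\Lambda$ be the price path that the coordinator posts on the readings $Z$. Set

$$g(x,Z)=\Phi_\theta\bigl(x,\phi_\omega(Z,G)\bigr).$$

This function meets the conditions of Section 4. Its block for period $t$ depends on $Z$ only through $Z_1,\dots,Z_{t-1}$. By induction on $t$, the equation $Z=\sum_ig(x^i,Z)$ has exactly one solution, namely the closed-loop readings on $X$.

We next verify (3). Fix $Z$ and $\alpha\in\mathbb R^d$. Let $h$ be the maximum of $\langle\alpha,g(\cdot,Z)\rangle$ over $\mathcal X$ minus its minimum. Then $h$ is the support function of $\mathcal K(Z)$ at $\alpha$.

- If $h=0$, then $\langle\alpha,W(Z)\rangle=0$.
- If $h>0$, subtracting the minimum from $\langle\alpha,g(\cdot,Z)\rangle$ and dividing by $h$ gives a member of $\mathcal F$. Hence $\langle\alpha,W(Z)\rangle\le\rho h$.

In both cases $\langle\alpha,W(Z)\rangle\le mh/2$. Since $\mathcal K(Z)$ is closed and convex, (3) follows.

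Lemma 2 now gives populations $\bar X,\bar X'$ with identical closed-loop readings. The readings and $G$ determine $F_j$, so $F_j(\bar X)=F_j(\bar X')$. Each of $\bar X,\bar X'$ differs from its original in at most $m$ records. By Theorem 1, $|F_j(X)-F_j(X')|\le2mB_j$, which proves (5).

Now let $X'$ be an independent copy of $X$, and put $\bar\rho(X)=\mathbb E[\rho(X,X')\mid X]$. Averaging (5) over $X'$ gives

$$
|F_j(X)-\mathbb EF_j|\le B_j\bigl(4\bar\rho(X)+2m_0\bigr). \tag{6}
$$

The vectors $(f(x^i)-f(x'^i))_{f\in\mathcal F}$, $i\in[N]$, are independent and symmetric. For partial sums $\Sigma_k$ of such vectors, Lévy's inequality states that

$$\mathbb P\bigl(\max_k\|\Sigma_k\|>s\bigr)\le2\,\mathbb P\bigl(\|\Sigma_N\|>s\bigr)$$

(Ledoux and Talagrand, 1991, Proposition 2.3). Apply it in the supremum norm, with the products in reverse order. The full sum has expected norm at most $2N\Delta_N$, so $\mathbb E\bar\rho\le4N\Delta_N$.

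Finally, $\bar\rho$ has differences bounded by 1. So with probability at least $1-\delta$,

$$\bar\rho(X)\le4N\Delta_N+\sqrt{N\log(1/\delta)/2}.$$

This event does not depend on the triple or on $c_a$. Substituting into (6) and dividing by $N$ completes the proof. $\square$

Any supervised learning bound for $\mathcal F$ can be inserted into Theorem 2. The next one covers ReLU buying policies with real weights.

**Corollary 1.** *Suppose that $(\theta,\lambda)$ has $n$ real coordinates, and that $\Phi_\theta(x,\lambda)$ is computed from $(\theta,\lambda,x)$ by one algorithm that uses at most $s$ arithmetic operations and comparisons. Then Theorem 2 holds with*

$$\Delta_N\le C\sqrt{(n+d)(s+d)/N}.$$

*Proof.* A class of sets with $n'$ real parameters, in which membership is decided in $s'$ such steps, has VC dimension at most $4n'(s'+2)$. This is due to Goldberg and Jerrum; see Anthony and Bartlett (1999, Theorem 8.4). So the subgraphs of $\mathcal F$ have VC dimension at most $V=O((n+d)(s+d))$. For a $[0,1]$-valued class with this property, symmetrization and the uniform entropy bound give $\Delta_N\le C\sqrt{V/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). That argument uses independence but not identical distributions. $\square$

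**Remark 2.** If the per-period architecture is fixed and lead times are bounded, then $n,s,d=O(T)$. For fixed $c_a$ and $\delta$, the reward error is then $O(\Gamma T/\sqrt N)$ over all real weights, continuous robust coordinators and capacity paths. By comparison, (1) gives order $T^{5/2}/\sqrt N$ for a single policy and a single coordinator on the grid of $\exp(T)$ paths that its authors suggest. Corollary 1 is a generic estimate, and Theorem 1 can be sharper for small finite classes.

### 5.3 Finite Precision

We now drop Assumptions 1 and 2. Orders may be any measurable functions of $(H_t,\lambda_1,\dots,\lambda_t)$. The reading $Z_t$ may be any measurable function of $(H_t,\lambda_1,\dots,\lambda_{t-1})$. Both functions are determined by $\theta$. We require only that the *transcript* $(Z_t,\lambda_t)_{t\le T}$ lies in a fixed set with at most $2^b$ elements.

**Theorem 3.** *Let $\Theta$ be finite and $\delta\in(0,1)$, and put*

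$$M=|\Theta|\,2^b\,(NT)^{2T+1},\qquad m=\sqrt{2N\log(MN/\delta)}.$$

*With probability at least $1-\delta$, for every $\theta$, every coordinator, every $G$ and every $j$,*

$$
\inf_{\operatorname{ham}(\bar X,X)\le m}F_j(\bar X)-2A_j\ \le\ \mathbb EF_j\ \le\ \sup_{\operatorname{ham}(\bar X,X)\le m}F_j(\bar X)+2A_j .
$$

*On the same event, every $c_a$-robust triple has $\operatorname{Err}_j\le B_j(m+2)/N$.*

*Proof.* Fix $\theta$ and a transcript $(z,\lambda)$. Run $\theta$ with the prices held at $\lambda$, and consider the populations that produce the readings $z$. The quantities $F_0$, $\tilde I_t$, $\tilde J_t$ lie in fixed intervals of lengths $NA_0$, $NA_1/T$, $NA_2$. Cut each interval into $NT$ equal parts, and group these populations by the parts that contain the $2T+1$ quantities.

Over all $\theta$ and all transcripts this gives at most $M$ *classes*. They do not depend on the coordinator or on $G$. Within a class, the fixed-price value of $F_j$ varies by at most $A_j$, for every $G$.

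Call a class $E$ *heavy* if $\mathbb P(E)\ge1/(MN)$. The other classes have total probability at most $1/N$. The function $\operatorname{ham}(\cdot,E)$ has differences bounded by 1 and vanishes on $E$. For heavy $E$, the lower tail of McDiarmid's inequality therefore gives

$$\mathbb E\operatorname{ham}(X,E)\le\sqrt{N\log(MN)/2}\le m/2 .$$

The upper tail then gives $\mathbb P(\operatorname{ham}(X,E)>m)\le\delta/M$. So with probability at least $1-\delta$, $X$ is within distance $m$ of every heavy class. Fix such an $X$.

Fix a triple $(\theta,\omega,G)$. Call a class of $\theta$ *compatible* if its transcript satisfies $\lambda_t=\phi_{\omega,t}(z_1,\dots,z_t,G)$ for all $t$. By induction on $t$, the closed-loop and fixed-price runs agree on a compatible class. Every population belongs to one.

Let $U$ be the supremum in the statement. A heavy compatible class contains a population within distance $m$ of $X$, so $F_j\le U+A_j$ on that class. On the remaining populations, whose probability is at most $1/N$, we have $F_j\le U+NA_j$. Hence $\mathbb EF_j\le U+2A_j$. The lower bound is symmetric, and the last claim follows from Theorem 1. $\square$

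## 6 Lower Bounds

#### Necessity of the Supervised Term

Take any system that satisfies Assumption 1, with $\gamma=1$ and function class $\mathcal F$. Append $T$ periods with zero demand and unit cost $c_{\max}$. In these periods, let $\lambda_t\in[0,1]$ and let every product order $a_{\max}\lambda_t$.

**Proposition 1.** *In the extended system, for every $X$,*

$$
\sup\operatorname{Err}_0\ \ge\ c_{\max}a_{\max}T\,\sup_{f\in\mathcal F}\Bigl|\frac1N\sum_i\bigl(f(x^i)-\mathbb Ef(x^i)\bigr)\Bigr| ,
$$

*where the first supremum is over $a_{\max}$-robust triples with continuous coordinators. The right side has mean $c_{\max}a_{\max}T\Delta_N$.*

*Proof.* Let $f=\alpha_0+\langle\alpha,\Phi_\theta(\cdot,\lambda)\rangle\in\mathcal F$, and use the policy $\theta$. The coordinator posts $\lambda$ for the first $T$ periods. Afterwards it posts $\alpha_0+\langle\alpha,Z\rangle/N$, clipped to $[0,1]$, which equals $\frac1N\sum_if(x^i)$. This coordinator is continuous, and the triple is $a_{\max}$-robust.

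Replacing $f$ by $1-f$ leaves the signed error of the first $T$ periods unchanged and reverses the sign of the error of the last $T$. For one of the two choices, the two errors do not cancel. $\square$

#### Optimality of the Rates

The next result shows that no other use of the data improves the worst-case order of Theorem 1, or that of the leading term of Theorem 2.

**Proposition 2.** *Let $T\ge2$ and let $b$ divide $N$. There is a system that satisfies Assumptions 1 and 2, with one policy, one capacity path, $2^b$ continuous coordinators and $\Delta_N\le\frac12\sqrt{b/N}$, with the following property. For each $j$ and any estimators $\hat F_j(\omega)$ computed from $X$, some product law gives*

$$
\mathbb E\max_\omega\frac1N\bigl|\hat F_j(\omega)-\mathbb EF_j(\omega)\bigr|\ge\frac{B_j}{128}\sqrt{\frac bN}.
$$

*Proof.* Demands, selling prices, initial stocks and capacities are zero. Costs, weights and lead times are one. The only variable part of a record is a static feature $\xi$ in the $\ell_1$ unit ball of $\mathbb R^b$. Besides the outcomes, the only reading is $Z_1=\sum_i\xi^i$. Every product orders the posted price $\lambda_t\in[0,1]$.

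For $\sigma\in\{\pm1\}^b$, coordinator $\sigma$ always posts

$$L_\sigma=\frac12+\frac{\langle\sigma,Z_1\rangle}{2N},$$

clipped to $[0,1]$ at unattainable readings. Then $c_a=1$ and $(B_0,B_1,B_2)=(2\Gamma,\frac32T(T-1),2T)$. Also

$$
(F_0,F_1,F_2)=NL_\sigma\cdot\bigl(-\Gamma,\ T(T-1)/2,\ T-1\bigr),
$$

and the $j$th coefficient has absolute value at least $B_j/4$. Members of $\mathcal F$ are affine in $\xi$, with slopes in $[-\frac12,\frac12]$. Hence $\Delta_N\le\frac1{2N}\mathbb E\|Z_1-\mathbb EZ_1\|_1\le\frac12\sqrt{b/N}$.

We use Assouad's method. Put $\varepsilon=\frac18\sqrt{b/N}$, split the products into $b$ equal blocks, and draw $\tau$ uniformly from $\{\pm1\}^b$. In block $k$, let $\xi^i$ be the $k$th basis vector with probability $\frac12+\varepsilon\tau_k$, and its negative otherwise. Given $\tau$, the mean of $L_\sigma$ is $\ell_\sigma=\frac12+\varepsilon\langle\sigma,\tau\rangle/b$.

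Given estimates $\hat\ell_\sigma$, let $\hat\tau$ maximize $\hat\ell_\sigma$. Then

$$
2\varepsilon\operatorname{ham}(\hat\tau,\tau)/b=\ell_\tau-\ell_{\hat\tau}\le2\max_\sigma|\hat\ell_\sigma-\ell_\sigma| .
$$

Two laws that differ only in $\tau_k$ have Kullback–Leibler divergence at most $(N/b)\cdot4\varepsilon^2/(\frac14-\varepsilon^2)\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. So $\mathbb P(\hat\tau_k\ne\tau_k)\ge\frac14$ for each $k$, and $\mathbb E\max_\sigma|\hat\ell_\sigma-\ell_\sigma|\ge\varepsilon/4$ for some $\tau$. Multiplying by $B_j/4$ gives the claim. $\square$

#### Necessity of Continuity

**Proposition 3.** *For every $N\ge2$ there is a system that satisfies Assumption 1, with one policy, $d=O(\log N)$ and $\Delta_N=O(\sqrt{\log N/N})$, in which almost surely some 3-robust triple has $\operatorname{Err}_0\ge B_0/16$.*

*Proof.* Let $k=\lceil\log_2(N+1)\rceil$, $T=2k$ and $\gamma=1$. Use the constant data of Proposition 2, with a static feature $\xi\in[0,2N^2]$. In the first $k$ periods, prices are bits and nothing is ordered. In the last $k$, prices lie in $[0,1]$ and every product orders the price.

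Choose $2^k$ continuous 1-periodic functions $\chi_r:\mathbb R\to[0,1]$ with disjoint supports, such that $\chi_r=1$ on a nondegenerate closed interval $U_r\subset(0,1)$. The *load* of a set $J$ of indices is $\sum_i\sum_{r\in J}\chi_r(\xi^i)$. The set of all indices has load at most $N$, which is less than its size.

In each of the first $k$ periods, the earlier bits specify a dyadic block of indices, and the reading is the load of its first half. The coordinator selects the first half if its load is less than its size, and the second half otherwise. The selected block always has load less than its size. The search thus ends at an index $r$ with load less than one, so no $\xi^i$ lies in $U_r+\mathbb Z$.

For $\xi\notin U_r+\mathbb Z$, let $n_r(\xi)$ be the unique integer in the same component of $\mathbb R\setminus(U_r+\mathbb Z)$. Then $|n_r(\xi)-\xi|<1$. Define $h_r(\xi)=(N+1)^{n_r(\xi)}$, and extend it continuously by linear interpolation. The reading in period $k+1$ is $\sum_ih_r(\xi^i)$. Its digits in base $N+1$ reveal the multiset $\{n_r(\xi^i)\}$.

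For nonempty $E\subset\{N,2N,\dots,2N^2\}$, put $f_E(\xi)=\min(1,\operatorname{dist}(\xi,E)/N)$. Coordinator $E$ performs the search and then posts

$$L_E=\frac1N\sum_if_E\bigl(n_r(\xi^i)\bigr).$$

On every population, $NL_E$ is within 1 of $\sum_if_E(\xi^i)$. Hence $c_a=3$ and $B_0=4T$.

Let the $\xi^i$ be uniform on $\{N,2N,\dots,2N^2\}$, and take $E$ to be the set of observed values. Then $L_E=0$ on $X$, while its mean on a fresh population is at least $\frac12$. So $\operatorname{Err}_0\ge k/2=B_0/16$.

Finally, at fixed prices the outcome coordinates of $\Phi_\theta$ do not depend on $\xi$. So $\mathcal F$ lies in a union of $2^k$ vector spaces of dimension at most $k+2$. By Sauer's lemma its subgraphs have VC dimension $O(k)$, which bounds $\Delta_N$ as in Corollary 1. $\square$

Part 2 of Assumption 1 cannot simply be deleted either. Restrict $\xi$ to the finite set above and use the reading $\sum_i(N+1)^{\xi^i}$, with no search. This reading takes finitely many values, so each coordinator $E$ has a continuous version, and the error remains of order $B_0$.

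## 7 Conclusion and Discussion

For systems coordinated through totals, backtesting every continuous robust coordinator on every capacity path reduces to a single-product supervised problem. The guarantee depends on how products respond to prices and on what the coordinator reads, but not on the coordinator's size. It remains open whether Theorem 2 extends to readings that are not sums, and whether its term $d\log(2d)/N$ is needed. We have not optimized the constants. Our probability bounds also assume independent products, so they apply to demand with common shocks only conditionally on those shocks.
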